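# A SHORT PROOF OF THE COVER TREE QUERY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the query time bound for the cover tree of Beygelzimer, Kakade and Langford. If an $n$-point dataset together with the query point has expansion constant $c$, their search finds an exact nearest neighbor in $O(c^6\log n)$ time. This implies the $O(c^{12}\log n)$ bound originally stated. The proof rests on one packing inequality whose sum over all scales telescopes, and it needs no bound on the width or depth of the tree. The same inequality gives the stated $O(c^6n\log n)$ construction time.

## 1. Introduction

In nearest neighbor search, a set $S$ of $n\ge2$ points in a metric space $(X,d)$ is stored in advance, and a query $p\in X$ asks for a point of $S$ at distance $d(p,S)=\min_{q\in S}d(p,q)$ from $p$. The *cover tree* of Beygelzimer, Kakade and Langford [BKL06] answers such queries exactly and takes $O(n)$ space in every metric. Their main theorem (Theorem 3.4) says that a query takes $O(c^{12}\log n)$ time, where $c$ is the expansion constant of $S\cup\{p\}$.

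Logarithmic query time under bounded expansion goes back to the randomized structure of Karger and Ruhl [KR02]. Krauthgamer and Lee [KL04] gave a deterministic structure, the navigating net, from which the cover tree derives. The space bounds of both depend on the dimension of the data.

The original cover tree analysis proves width, growth and depth lemmas, and then uses the depth to count the iterations of the search. Curtin [Cur15, Section 5.3] noticed that this last step is unjustified, because the search can spend iterations in many different branches. Elkin and Kurlin gave a counterexample to the step [EK22], and then recovered the bound for a search with an added stopping rule [EK23]. Theirs is the closest earlier work and the simplest complete proof we know of. It combines a packing lemma, a width bound, two growth bounds, a bound on the cost of an iteration and a bound on the number of iterations (their Lemmas 2.2–2.5, 4.5 and 4.8). Other treatments of the original tree assume a bounded aspect ratio; see [GNSW22] and [DGGS26, Table 1].

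We replace this chain by one lemma. The usual packing argument places disjoint balls around the points examined at one scale, inside a larger ball around the query. We observe that all but one of these balls also avoid a smaller ball around the query. The work at that scale is therefore controlled by the logarithm of the ratio of two ball sizes. These logarithms sum to $O(\log n)$, whichever branches the search visits.

### 1.1. The Expansion Constant

For a finite set $P\subseteq X$, write $B(x,r)=\{y\in P:d(x,y)\le r\}$. The *expansion constant* of $P$ [KR02] is the least $c\ge2$ such that

$$|B(x,2r)|\le c\,|B(x,r)|\qquad\text{for all }x\in P\text{ and }r>0.$$

The definition in [BKL06] requires this for all centers in $X$; we need only centers in $P$. The algorithms do not need to know $c$. Distance evaluations and arithmetic operations, including powers of two and rounded binary logarithms, take unit time.

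### 1.2. Results and Earlier Ideas

The table compares the bounds as functions of $c$ and $n$. Ours are deterministic, worst-case and independent of the aspect ratio. The query bound holds for every cover tree on $S$, however it was built.

| | Stated in [BKL06] | Proved in [EK23] | Proved here |
|---|---|---|---|
| Space | $O(n)$ | $O(n)$ | $O(n)$ |
| Construction | $O(c^6n\log n)$ | $O(c^{10}n\log n)$ | $O(c^6n\log n)$ |
| Query | $O(c^{12}\log n)$ | $O(c^{12}\log n)$ | $O(c^6\log n)$ |

The full results of [EK23] also cover $k$ nearest neighbors, and they replace most factors of $c$ by a parameter that can be much smaller. We do not recover those refinements, and we do not treat removal or batch operations. A query time of $O(c^6\log n)$ is sometimes attributed to [BKL06], as in [KR26], but that paper states it only for updates. We know of no earlier proof of it for queries.

The tree, both pruning rules and the idea of the correctness proofs come from [BKL06]. So do packing by disjoint balls, the fact that a point in an annulus forces volume growth, and the observation that few points lie within $O(d(p,S))$ of $p$. We follow [EK23] in storing each point once and in measuring growth around the query. Telescoping logarithms of volume ratios is a familiar device in metric embeddings [FRT04, KLMN05]. Our contribution is to merge packing and growth into a single inequality that bounds the total work directly.

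## 2. The Cover Tree and Its Algorithms

### 2.1. The Data Structure

A cover tree on $S$ consists of sets $C_i\subseteq S$, for $i\in\mathbb Z$. For all large $i$, the set $C_i$ is a single point, the *root*. For all sufficiently negative $i$, it is $S$. Three invariants hold:

1. (nesting) $C_{i+1}\subseteq C_i$.
2. (covering) Each point of $C_i$ is assigned a parent in $C_{i+1}$ at distance at most $2^{i+1}$.
3. (separation) Distinct points of $C_i$ are more than $2^i$ apart.

The *level* $\ell(x)$ of a point $x$ is the largest $i$ with $x\in C_i$. The root has level $\infty$. By separation, a point in both $C_i$ and $C_{i+1}$ is assigned to itself. We ignore these self-links. Each point $x$ other than the root then has exactly one parent $\pi(x)$, and

$$\ell(\pi(x))>\ell(x),\qquad d(x,\pi(x))\le2^{\ell(x)+1}.$$

Each point stores its level and a list of its children in order of decreasing level. Every point other than the root occurs in one list, so the space is $O(n)$. In the explicit representation of [BKL06], one reads this list by following the point's chain of self-children.

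For $x\in S$, let $a_i(x)$ be the first of $x,\pi(x),\pi(\pi(x)),\dots$ that lies in $C_i$. Then $a_i(x)$ is either $a_{i+1}(x)$ or a level-$i$ child of $a_{i+1}(x)$. Since levels increase along the sequence,

$$d(x,a_{i+1}(x))\le\sum_{\ell(x)\le j\le i}2^{j+1}\le2^{i+2}.\tag{1}$$

### 2.2. Search and Insertion

This section gives the algorithms and their correctness proofs. Running times are treated in Section 3. The query bound does not depend on Section 2.2.2.

#### 2.2.1. Searching for a nearest neighbor

The search moves down the levels with a set $R$ of candidates.

**Algorithm 1. Find-Nearest**(cover tree $T$, query $p$)

1. Set $R=\{\text{root}\}$ and $i=\infty$.
2. While some point of $R$ has a child of level less than $i$:
   - (a) lower $i$ to the largest such level;
   - (b) discard from $R$ every $q$ with $d(p,q)>d(p,R)+2^{i+2}$;
   - (c) add to $R$ the level-$i$ children of the remaining points.
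3. Return a point of $R$ nearest to $p$.

We call one pass through (a)–(c) *round $i$*, using the value of $i$ set in (a). We write $R_i$ for the set $R$ at the end of that round. Note that $R_i\subseteq C_i$.

This is the search of [BKL06] with idle levels skipped. At a skipped level, (c) would add nothing and (b) would leave $d(p,R)$ unchanged. Any point that (b) would discard there also fails the stricter test of the next round, if there is one.

**Theorem 2.1.** (*Search Correctness*) *Find-Nearest returns a nearest neighbor of $p$. Moreover, with $\delta=d(p,S)$, every round $i$ satisfies*

$$d(p,q)\le\delta+10\cdot2^i\qquad\text{for all }q\in R_i.\tag{2}$$

*Proof.* Fix a nearest neighbor $x$ and write $a_i=a_i(x)$. We show by downward induction that $a_i\in R$ just after level $i$ is processed or skipped. For large $i$, the point $a_i$ is the root. Suppose that $a_{i+1}\in R$ when level $i$ is reached. If this level is skipped, then $a_{i+1}$ has no level-$i$ child, so $a_i=a_{i+1}$. Otherwise, at the start of round $i$, (1) gives

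$$\delta\le d(p,R)\le d(p,a_{i+1})\le\delta+2^{i+2}.$$

Hence $a_{i+1}$ survives (b), and $a_i\in R$ after (c). All levels below the last round are skipped, and $a_i=x$ for $i\le\ell(x)$. So the final set $R$ contains $x$.

The same display shows that the survivors of (b) lie within $\delta+8\cdot2^i$ of $p$. Each point added in (c) is within $2\cdot2^i$ of a survivor, which gives (2). □

#### 2.2.2. Inserting a point

Let $p\notin S$. Call $x\in S$ *eligible* if $d(p,x)\le2^{\ell(x)}$. The root is always eligible.

**Algorithm 2. Insert**(cover tree $T$, point $p$)

1. Run steps 1 and 2 of Find-Nearest, with $d(p,R)$ replaced by $0$ in (b).
2. Among the eligible points that entered $R$, choose a point $q$ nearest to $p$.
3. Make $p$ a child of $q$ of level $m$, where $m$ is the integer with $2^m<d(p,q)\le2^{m+1}$.

**Theorem 2.2.** (*Insertion Correctness*) *Insert produces a cover tree on $S\cup\{p\}$.*

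*Proof.* Let $x$ be an eligible point other than the root. For $i\ge\ell(x)$, the first inequality in (1) gives

$$d(p,a_{i+1}(x))\le2^{\ell(x)}+\bigl(2^{i+2}-2^{\ell(x)+1}\bigr)<2^{i+2}.$$

So $a_{i+1}(x)$ passes the test at level $i$, and the induction of Theorem 2.1 shows that $x$ enters $R$. Thus $q$ is a nearest eligible point in all of $S$.

Step 3 adds $p$ to every $C_i$ with $i\le m$, which preserves nesting. Covering holds because $2^m<d(p,q)\le2^{\ell(q)}$ implies $q\in C_{m+1}$. If separation failed, some old point $x\in C_i$ with $i\le m$ would have $d(p,x)\le2^i$. That point would be eligible and closer to $p$ than $q$, a contradiction. □

## 3. The Runtime Analysis

### 3.1. Queries

We need one lemma, which makes no reference to the tree.

**Lemma 3.1.** (*Packing Across Scales*) *Let $P$ have expansion constant $c$, let $p\in P$, and let $I$ be a finite set of integers. For each $i\in I$, let $A_i\subseteq B(p,12\cdot2^i)$ be a set whose distinct points are more than $2^i$ apart. Then*

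$$\sum_{i\in I}\bigl(|A_i|-1\bigr)\le7c^6\ln|P|.$$

*Proof.* For every integer $i$, put $V_i=|B(p,2^i/10)|$. This sequence is nondecreasing, and $1\le V_i\le|P|$.

Fix $i\in I$ and let $u=2^i/10$. The points of $A_i$ lie within $120u$ of $p$ and are more than $10u$ apart. At most one of them lies within $5u$ of $p$. For the other points $q$, the balls $B(q,4u)$ are disjoint and lie in the annulus $B(p,128u)\setminus B(p,u)$, which has $V_{i+7}-V_i$ points.

Since $B(p,128u)\subseteq B(q,256u)$, six doublings give $|B(q,4u)|\ge V_{i+7}/c^6$. Counting the points of the annulus and using $1-t\le\ln(1/t)$, we obtain

$$|A_i|-1\le c^6\left(1-\frac{V_i}{V_{i+7}}\right)\le c^6\,\bigl(\ln V_{i+7}-\ln V_i\bigr).\tag{3}$$

The right side is nonnegative for every integer $i$, and its sum over all integers telescopes to at most $7c^6\ln|P|$. □

The main theorem follows by applying the lemma to the candidate sets.

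**Theorem 3.2.** (*Query Time*) *Let $T$ be any cover tree on an $n$-point set $S$, and let $S\cup\{p\}$ have expansion constant $c$. Then Find-Nearest$(T,p)$ finds a nearest neighbor of $p$ in time $O(c^6\log n)$, and hence in time $O(c^{12}\log n)$.*

*Proof.* Take balls in $P=S\cup\{p\}$, and let $\delta=d(p,S)$. Each candidate keeps a pointer to the first unread child in its list. A round that turns $R$ into $R'$ then takes time $O(|R|+|R'|)$, so the whole search takes time $O(1+\sum_i|R_i|)$, where the sum is over rounds.

A round that starts with one candidate keeps it and adds a child. So every singleton $R_i$ directly follows a round that ended with at least two candidates, and can be charged to that round. The running time is therefore

$$O\Bigl(1+\sum_i\bigl(|R_i|-1\bigr)\Bigr).\tag{4}$$

First consider the rounds with $\delta\le2^{i+1}$. By (2), $R_i\subseteq B(p,12\cdot2^i)$, and the points of $R_i\subseteq C_i$ are more than $2^i$ apart. By Lemma 3.1, these rounds contribute at most $7c^6\ln(n+1)$ to the sum.

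The remaining rounds, if any, have $\delta>2^{i+1}$ and come last. By (2), their sets $R_i$ all lie in $B(p,6\delta)$. Since $B(p,3\delta/4)=\{p\}$, three doublings give $|B(p,6\delta)|\le c^3$. Every round changes $R$: either the child found in (a) is added, or its parent is discarded. A point $x$ can be added only in round $\ell(x)$, so it enters and leaves $R$ at most once each. There are thus at most $2c^3+1$ remaining rounds, and they contribute $O(c^6)$ in total. □

The proof in [EK23] multiplies the worst cost of a round by a separate bound on the number of rounds. Inequality (3) accounts for both at once, since a round with more candidates uses up proportionally more of the total growth $\ln|P|$. The branches to which those candidates belong never enter the count, so the difficulty found in [Cur15, EK22] does not arise.

### 3.2. Insertion and Construction

A subset can have a much larger expansion constant than the whole dataset. To analyze repeated insertion, we therefore count points in a fixed set containing everything to be inserted, as in [EK23].

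**Theorem 3.3.** (*Construction Time*) *If $S\cup\{p\}\subseteq P$ and $P$ has expansion constant $c$, then Insert takes time $O(c^6\log|P|)$. Consequently, a cover tree on an $n$-point set with expansion constant $c$ can be built in time $O(c^6n\log n)$.*

*Proof.* Under the insertion test, a round that starts with one candidate either adds a child or empties $R$. An empty $R$ ends the loop. So (4), summed over the nonempty sets $R_i$, still bounds the cost of step 1. The survivors of (b) lie within $4\cdot2^i$ of $p$, so $R_i\subseteq C_i\cap B(p,6\cdot2^i)$. Lemma 3.1 thus applies to all rounds, and step 1 takes time $O(c^6\log|P|)$.

Step 2 looks only at points already visited. In step 3, placing $p$ in the list of $q$ means passing the children of $q$ of level greater than $m$. Since $d(p,q)\le2^{m+1}$, no round $i>m$ discards $q$, so step 1 has already read those children. Both steps therefore fit within the same bound.

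To build a tree, start with any one point as the root and insert the others, taking $P$ to be the full dataset each time. □
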